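\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{microtype}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\dist}{dist}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title{A dichotomy for approximation and learning of closed definable sets by ReLU neural networks}
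\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the structures on the real field whose closed definable subsets of a cube can be approximated and learned quickly by ReLU neural networks: they are exactly the structures that do not define the integers. In such a structure, for every $\delta>0$, the members of a definable collection of closed sets are approximated in $L^p$, $p<\infty$, to accuracy $\eps$ by networks of size $\mathcal O(\eps^{-\delta})$, bounded depth and polynomially bounded weights. From $N$ noiseless uniform samples they are learned with error $\mathcal O(N^{\kappa-1})$ for every $\kappa>0$, by a single rule that uses no knowledge of the structure. The constants depend on the collection and on $\delta$ or $\kappa$. If the integers are definable, then some definable collection of closed sets cannot be learned at all, so no intermediate rate occurs. The result removes the extension assumption in a theorem of Kinn and Petersen on o-minimal structures. It also covers all NIP structures, as well as structures that define logarithmic spirals or certain Cantor sets. The proof replaces cell decomposition by a covering theorem with polynomial boxes. It rests on the fact, proved here, that a definable collection of finite sets can become arbitrarily dense in an interval only if the integers are definable.
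\end{abstract}

\section{Introduction}

A theory of classification by neural networks has to say which decision sets are easy. We consider the noiseless problem on the cube $[-1/2,1/2]^n$, in which a point carries the label $1$ if it belongs to an unknown set $H$ and the label $0$ otherwise. The classical answer is given in terms of smoothness. If the boundary of $H$ is of class $C^m$, then ReLU neural networks of size $\mathcal O(\eps^{-p(n-1)/m})$ reach accuracy $\eps$ in $L^p$ \cite{PV18}.

Kinn and Petersen \cite{KP} proposed to use definability instead. One fixes a stock of basic sets and functions and admits every decision set that can be described from them by arithmetic, Boolean operations and quantifiers. The resulting class of sets is called a structure on the real field. Its functions are closed under composition, as neural networks are. For o-minimal structures, \cite{KP} obtains the approximation rate above and, up to an arbitrarily small loss in the exponent, the learning rate $N^{-m/(m+n-1)}$. Both results assume that the functions bounding the cells of $H$ have $C^m$ extensions with uniform bounds. This assumption already fails for a disc, whose boundary has vertical tangents. For arbitrary sets definable in an o-minimal structure, \cite{KP} outlines a construction of size $\mathcal O(\eps^{-p(n-1)})$.

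Two questions remain. Which rates follow from definability alone? And which structures have these rates? The second question matters because o-minimality excludes many simple decision sets, such as the region between two logarithmic spirals, and its main tool, finite cell decomposition, is not available for them.

\subsection{Our contribution}

We answer both questions, up to arbitrarily small losses in the exponents, for closed decision sets and uniformly distributed data. Theorem \ref{thm:dichotomy} shows that every structure on the real field is of one of two kinds. If it defines $\Z$, then one of its definable collections of closed sets cannot be learned at all. If it does not, then all such collections are approximated by networks of size $\eps^{-o(1)}$ and learned at the rate $N^{-1+o(1)}$. Thus learnability improves itself: if all definable collections of closed sets can be learned by some method at some rate, then ReLU neural networks learn them with the best possible exponent, in every dimension.

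The positive half holds in a stronger form. Assume that $\Z$ is not definable. By Theorem \ref{thm:approx}, for every $\delta>0$ a network of bounded depth and size $\mathcal O(\eps^{-\delta})$ reproduces the labels of a definable set \emph{exactly} at all points of distance at least $\eps$ from the decision boundary. Theorem \ref{thm:maps} gives the same size bound for $L^p$ approximation of bounded definable maps with a nowhere dense set of discontinuities. Theorem \ref{thm:learn} shows that a simplest network fitting the sample has error $\mathcal O(N^{\kappa-1})$ for every $\kappa>0$, under any distribution with a polynomial margin condition. In an o-minimal structure these results apply to all definable subsets of the cube and all bounded definable maps on it, with no extension assumption.

Two results of independent interest carry the proof. Theorem \ref{thm:integers} states that $\Z$ is definable as soon as some definable collection of finite sets becomes arbitrarily dense in $[0,1]$. It takes the place of uniform finiteness in o-minimal structures. Theorem \ref{thm:boxes} takes the place of cell decomposition. If $\Z$ is not definable, it fills a bounded open definable set, up to measure $\eps$, with $\mathcal O(\eps^{-\delta})$ boxes bounded by polynomials of a fixed degree.

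\subsection{Related work}

The closest work is \cite{KP}, whose setting and network conventions we adopt. Approximation and estimation of sets with smooth or Barron regular boundaries are treated in \cite{PV18,KOK,PV21}, and margin conditions of the kind used here appear in \cite{KOK,GP}. Piecewise polynomial approximation of o-minimal Lipschitz functions is studied in \cite{BANM}. Definable collections in NIP structures have finite VC dimension \cite{Las}, which has been used to bound the sample complexity of definable architectures \cite{KCOKB}. Those bounds concern a learner who is given the collection. They do not say that its members are close to small networks. Network sizes are bounded in terms of a circuit computing the target in \cite{KBKCO}; we assume no such circuit.

Structures that do not define $\Z$ are the subject of Miller's tameness program \cite{Mil}. Hieronymi \cite{Hie} proved that in them no definable image of a power of a closed discrete definable subset of $\R$ is somewhere dense. Fornasiero, Hieronymi and Miller \cite{FHM} deduced that bounded nowhere dense definable subsets of $\R$ have Minkowski dimension zero. Hieronymi and Miller \cite{HM} showed that topological and Assouad dimension agree on projections of closed definable sets. Dimension bounds control the number of ordinary cubes that meet a decision boundary, and this number is of order $\eps^{-(n-1)}$ even for a hyperplane. We need higher order information, and we need it uniformly over definable collections with no topological assumption on their dependence on the parameter. Uniform porosity was obtained by Walsberg \cite{Wal} in his study of NIP expansions, and uniform bounds in d-minimal structures by Farris and Hieronymi \cite{FH}.

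Several ideas in our proofs come from this literature. The plan of defining $\Z$ by coding approximate initial segments of $\N$ into a few real numbers is Hieronymi's \cite{Hie}. The use of difference quotients to amplify dimension follows \cite{FHM}. Generic smoothness of continuous definable functions is studied in \cite{For,HW}, and the approach through signs of finite differences is that of \cite{HW}. In o-minimal structures, Theorem \ref{thm:boxes} is a relative of the parametrization theorem of Yomdin, Gromov, and Pila and Wilkie \cite{Yom,Gro,PW}, which we do not use.

\section{Notation and conventions...}

\emph{Throughout, $n\in\N^*:=\{1,2,\ldots\}$, $1\leq p<\infty$, and $Q_n:=[-1/2,1/2]^n$.} The letter $C$ denotes a positive constant that may change from line to line.

\subsection{... concerning sets and maps}

Distances in $\R^k$ are taken in the maximum norm, and $\dist(x,\emptyset):=\infty$. Cubes are parallel to the axes. Lebesgue measure is written $\lambda$, and $\R^0$ is a point of measure one. A set is \emph{$r$-separated} if any two distinct points of it have distance at least $r$. The fibre of $A\subseteq\R^k\times\R^l$ above $x\in\R^k$ is $A(x):=\{y:(x,y)\in A\}$. The \emph{decision boundary} of $H\subseteq Q_n$ is
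$$\partial_QH:=\cl(H)\cap\cl(Q_n\setminus H).$$
It has empty interior whenever $H$ is closed, or a Boolean combination of closed sets.

\subsection{... concerning definability}

A \emph{structure on the real field} is a sequence $\mathcal S=(\mathcal S_k)_k$ of Boolean algebras of subsets of $\R^k$ that contains all semi-algebraic sets and is closed under Cartesian products and coordinate projections. Its members are the \emph{definable} sets, and a map is definable if its graph is. No o-minimality is assumed. A \emph{definable collection} is a family $\{A(a):a\in D\}$ with $A$ and $D$ definable. Definable collections of maps, and of tuples of sets, are defined in the same way with a common parameter $a$.

A construction is \emph{uniformly definable} if it is given by one first order formula in its input sets and finitely many real parameters. Such a construction turns a definable collection into a definable collection, in which the real parameters may vary as well. Closures, boundaries and distance functions are examples.

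\subsection{... concerning neural networks}

We write $\rho(t):=\max\{0,t\}$. A \emph{network} is a feed-forward neural network with activation $\rho$ and affine output layer. Its \emph{size} is the number of non-zero weights, biases included, and its \emph{depth} is the number of hidden layers. Let $\mathcal{NN}(n,L,W,b)$ be the set of maps $\R^n\to[0,1]$ realized by networks of depth at most $L$, size at most $W$, and weights of modulus at most $b$.

We use the standard operations of composition, parallelization and linear combination \cite[Section 2]{PV18}. For networks of bounded depth, each of them adds up the sizes, up to a constant factor and a constant per network involved. The only weights that they create are $\pm1$, the old weights up to sign, and the coefficients of the linear combination.

\section{Main results}\label{sec:main}

For a measurable set $H\subseteq Q_n$, let $W_H(\eps)$ be the least size of a network $\Phi$ with $\norm{\Phi-\chi_H}_{L^1(Q_n)}<\eps$. As in \cite{KP}, the minimax error of a collection $\mathcal H$ of measurable sets is
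$$\eps_N(\mathcal H):=\inf_{\mathcal A}\sup_{H\in\mathcal H}\mathbb E\,\norm{\mathcal A((X_i,\chi_H(X_i))_{i=1}^N)-\chi_H}_{L^2(Q_n)}^2.$$
Here $X_1,\ldots,X_N$ are independent and uniform on $Q_n$, and $\mathcal A$ ranges over all measurable maps from samples to $L^2(Q_n)$.

\begin{theorem}\label{thm:dichotomy}
For every structure on the real field and every $n\in\N^*$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\Z$ is not definable.
\item Every definable collection $\mathcal H$ of closed subsets of $Q_n$ satisfies $\sup_{H\in\mathcal H}W_H(\eps)=\mathcal O(\eps^{-\delta})$ for every $\delta>0$.
\item Every closed definable set $H\subseteq Q_n$ satisfies $W_H(\eps)=\mathcal O(\eps^{-r})$ for some $r=r(H)>0$.
\item Every definable collection $\mathcal H$ of closed subsets of $Q_n$ satisfies $\eps_N(\mathcal H)=\mathcal O(N^{\kappa-1})$ for every $\kappa>0$.
\item Every definable collection $\mathcal H$ of closed subsets of $Q_n$ satisfies $\eps_N(\mathcal H)\to0$ as $N\to\infty$.
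\end{enumerate}
\end{theorem}

The exponent in (iv) cannot be improved in any structure. Indeed, the sets $\{x_1\leq0\}$ and $\{x_1\leq1/(2N)\}$ produce the same sample with probability at least $1/2$, so the minimax error of half-spaces is at least of order $1/N$.

The implication from (i) to (ii) is a special case of the following approximation theorem.

\begin{theorem}\label{thm:approx}
Suppose that $\Z$ is not definable, and let $\delta>0$. There is $L=L(n,\delta)$ with the following property. For every definable collection $\mathcal H$ of subsets of $Q_n$ there are $c,s>0$ such that, for all $H\in\mathcal H$ and $0<\eps<1/2$, some $\Phi\in\mathcal{NN}(n,L,c\eps^{-\delta},\eps^{-s})$ satisfies
$$\Phi(x)=\chi_H(x)\qquad\text{for all }x\in Q_n\text{ with }\dist(x,\partial_QH)\geq\eps.$$
If $\partial_QH$ has empty interior for every $H\in\mathcal H$, then one can also achieve $\norm{\Phi-\chi_H}_{L^p(Q_n)}<\eps$, with $L$, $c$ and $s$ depending on $p$ as well.
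\end{theorem}

\begin{theorem}\label{thm:maps}
Suppose that $\Z$ is not definable, and let $\delta>0$. There is $L=L(n,\delta,p)$ with the following property. Let $\mathcal F$ be a definable collection of maps $Q_n\to[0,1]$, each with a nowhere dense set of discontinuities. Then there are $c,s>0$ such that, for all $f\in\mathcal F$ and $0<\eps<1/2$, some $\Phi\in\mathcal{NN}(n,L,c\eps^{-\delta},\eps^{-s})$ satisfies $\norm{\Phi-f}_{L^p(Q_n)}<\eps$.
\end{theorem}

We turn to learning. The following rule has no parameters to tune.

\begin{definition}
Let $\mathcal N_k:=\mathcal{NN}(n,k,k,2^k)$ for $k\in\N^*$. A map $\Phi$ \emph{fits} a sample $(x_i,y_i)_{i=1}^N$ if $\abs{\Phi(x_i)-y_i}<1/4$ for all $i$. A \emph{minimal fit} is a fitting member of $\mathcal N_k$, where $k$ is least such that one exists.
\end{definition}

\begin{theorem}\label{thm:learn}
Suppose that $\Z$ is not definable. Let $\mathcal H$ be a definable collection of subsets of $Q_n$ and let $\gamma,C_0,\kappa>0$. There is $C>0$ such that the following holds. Let $H\in\mathcal H$, and let $\mu$ be a Borel probability measure on $Q_n$ with
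\begin{equation}\label{eq:margin}
\mu(\{x:\dist(x,\partial_QH)<r\})\leq C_0r^\gamma\qquad\text{for }0<r\leq1.
\end{equation}
Draw $X_1,\ldots,X_N$ independently from $\mu$. With probability at least $1-C/N$, every minimal fit $\Phi$ of $(X_i,\chi_H(X_i))_{i=1}^N$ satisfies
$$\mu(\{x:\chi_{[1/2,\infty)}(\Phi(x))\neq\chi_H(x)\})\leq CN^{\kappa-1}.$$
The same holds for every minimizer of the empirical hinge loss over $\mathcal{NN}(n,L,cN^{\kappa/3},N^s)$, for suitable $L,c,s$ independent of $H$, $\mu$ and $N$.
\end{theorem}

Condition \eqref{eq:margin} makes $H$ measurable for the completion of $\mu$. If all decision boundaries have empty interior, then it holds for the uniform distribution by Corollary \ref{cor:small}. Some condition on $\mu$ is unavoidable for any learner whose output has size bounded in terms of $N$, as the next statement shows.

\begin{proposition}\label{prop:free}
Let $H\subseteq Q_n$ be a set that is not semi-linear, let $W\in\N^*$ and let $\eta>0$. There is a finitely supported probability measure on $Q_n$ under which $\chi_{[1/2,\infty)}\circ\Phi$ differs from $\chi_H$ with probability at least $1/2-\eta$, for every network $\Phi$ of size at most $W$.
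\end{proposition}

Finally, we list structures to which the positive results apply.

\begin{corollary}
The conclusions of Theorems \ref{thm:approx}, \ref{thm:maps} and \ref{thm:learn} hold in
\begin{enumerate}[label=(\roman*)]
\item every o-minimal structure, where the hypotheses on the interior of $\partial_QH$ and on discontinuities are automatic;
\item every NIP structure, that is, every structure in which all definable collections have finite VC dimension;
\item every d-minimal structure, such as the structures generated by $2^\Z$ or by a logarithmic spiral \cite{vdD85,Mil};
\item the structures generated by the Cantor sets constructed in \cite{FKMS}.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), (iii) and (iv), every definable subset of $\R$ has interior or is nowhere dense. Hence $\mathbb Q$ is not definable, and neither is $\Z$. The additional claim in (i) follows from cell decomposition \cite{vdD98}. For (ii), note that if $\Z$ is definable, then the sets of divisors of integers form a definable collection that shatters every finite set of primes.
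\end{proof}

\begin{remark}
The exponents above do not depend on $n$, but the constants depend on $n$ and on the collection, and our proof gives no bound on them. Also, Theorem \ref{thm:dichotomy} classifies structures. It implies that $\Z$ can be defined from any closed set that violates the bound in (ii). It does not claim that every set from which $\Z$ can be defined is hard to approximate.
\end{remark}

Section \ref{sec:prelim} collects three analytic facts. Section \ref{sec:logic} derives uniform bounds from the absence of $\Z$, and Section \ref{sec:boxes} uses them to prove the covering theorem. The networks are built in Section \ref{sec:approx}. Section \ref{sec:learn} contains the proofs of Theorem \ref{thm:learn}, Theorem \ref{thm:dichotomy} and Proposition \ref{prop:free}.

\section{Preliminaries}\label{sec:prelim}

A sign condition on a single derivative of a bounded function is enough for polynomial approximation of high order. For $m\in\N^*$, let $\ell_0,\ldots,\ell_m$ be the Lagrange basis polynomials for the nodes $0,1/m,\ldots,1$.

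\begin{lemma}\label{lem:interp}
Let $g:(a-r,a+r)\to[-1,1]$ be continuous, with $g^{(m+1)}\geq0$ or $g^{(m+1)}\leq0$ in the sense of distributions. For $0<\theta\leq1/4$ and $\abs{y-a}\leq2\theta r$,
$$\Bigl|g(y)-\sum_{i=0}^mg\Bigl(a+\frac{i\theta r}{m}\Bigr)\ell_i\Bigl(\frac{y-a}{\theta r}\Bigr)\Bigr|\leq C\theta^m,$$
where $C$ depends only on $m$.
\end{lemma}

\begin{proof}
We may assume $a=0$, $r=1$ and $g^{(m+1)}\geq0$. By mollifying and passing to the limit, we may also assume that $g$ is smooth on $[-3/4,3/4]$. Fix a smooth $\varphi\geq0$ that is supported in $(-3/4,3/4)$ and equals $1$ on $[-1/2,1/2]$. Integration by parts gives
$$\int_{-1/2}^{1/2}\abs{g^{(m+1)}}\leq\int\varphi\,g^{(m+1)}\leq\norm{\varphi^{(m+1)}}_{L^1}.$$
By Taylor's formula with integral remainder, $g$ is within $C\theta^m$ of a polynomial of degree at most $m$ on $[-2\theta,2\theta]$. Interpolation reproduces this polynomial, and the $\ell_i$ are bounded on $[-2,2]$.
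\end{proof}

We quote two facts about networks. The first is \cite[Lemma A.3]{PV18}. The second is a special case of \cite[Lemma 6.1]{GV}, in the form recalled in \cite[Section 8]{KP}.

\begin{lemma}\label{lem:mult}
For every $\vartheta>0$ there are $L,c,s>0$ such that, for every $0<\eta<1/2$, some network of depth at most $L$, size at most $c\eta^{-\vartheta}$ and weights bounded by $\eta^{-s}$ is within $\eta$ of $(x,y)\mapsto xy$ on $[-2,2]^2$.
\end{lemma}

\begin{lemma}\label{lem:entropy}
The class $\mathcal N_k$ has a $1/8$-net $\mathcal G$ in the uniform norm on $Q_n$ with $\log\abs{\mathcal G}\leq Ck^3$, where $C$ depends only on $n$.
\end{lemma}

\section{Structures that do not define the integers}\label{sec:logic}

\subsection{A criterion for defining the integers}

In the next theorem, nothing is assumed about the parameter set or about the way in which the members depend on the parameter. In particular, we cannot select a definable sequence of members and apply \cite{Hie} to it. Instead, we code an arbitrarily long initial segment of $\N^*$ inside a single member.

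\begin{theorem}\label{thm:integers}
Let $\mathcal F$ be a definable collection of finite subsets of $\R$. Suppose that for every $\eta>0$ there is $F\in\mathcal F$ with $\dist(u,F)\leq\eta$ for all $u\in[0,1]$. Then $\Z$ is definable.
\end{theorem}

\begin{proof}
Replace each $F$ by $(F\cap[0,1])\cup\{0,1\}$. A \emph{gap} of a finite set is an open interval between two consecutive points. By assumption, there are members whose longest gap is arbitrarily short. Fix $k\in\N^*$.

\emph{Step 1: an increasing family of finite sets with controlled density.}
The gaps of $F\in\mathcal F$ have total length one, and $\sum_{j\geq2}j^{-2}<1$. So if all gaps are short, there is an integer $j$ such that the gaps with length in $[2^{-j},2^{1-j})$ have total length at least $j^{-2}$. By the choice of $F$, we can make $j$ as large as we wish. Put $\Lambda:=2^j$ and $t_0:=(8j^2)^4$, and take $j$ so large that
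$$t_0\geq\max\{k,6^{12}\}\qquad\text{and}\qquad t_0^{4000^k}\leq\Lambda.$$
Let $G$ be the set of all $\Lambda a$, where $a$ is the left endpoint of a gap of $F$ of length at least $1/\Lambda$. Then $G\subseteq[0,\Lambda]$ is $1$-separated and $\abs G\geq\Lambda/(2j^2)$.

We claim that there is $\xi\in G$ with
\begin{equation}\label{eq:window}
\abs{G\cap[\xi,\xi+t]}\geq t^{3/4}\qquad\text{for all }t\in[t_0,\Lambda].
\end{equation}
Otherwise every point of $G$ is the left endpoint of a closed interval, of some length $t\in[t_0,\Lambda]$, that contains fewer than $t^{3/4}\leq t/(8j^2)$ points of $G$. Starting at $\min G$ and always continuing at the first uncovered point, we cover $G$ by disjoint intervals of this kind inside $[0,2\Lambda]$. Then $\abs G\leq\Lambda/(4j^2)$, a contradiction.

For $t\in[t_0,\Lambda]$, define
$$R_t:=\Bigl\{\frac{a-a'}{b-b'}:a,a',b,b'\in G\cap[\xi,\xi+t],\ b\neq b'\Bigr\},\qquad\phi_t(u):=\dist(u,R_t).$$
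The function $\phi_t(u)$ is $1$-Lipschitz in $u$ and non-increasing in $t$. We have $\abs{R_t}+1\leq(t+1)^4+1\leq t^5$.

Moreover, $\phi_t(u)\leq t^{-1/3}$ for $u\in[0,1]$. To see this, consider the numbers $a-ub$ for $a,b\in G\cap[\xi,\xi+t]$. They lie in an interval of length $2t$, and by \eqref{eq:window} there are at least $t^{3/2}$ pairs $(a,b)$. So two distinct pairs satisfy
$$\abs{(a-a')-u(b-b')}\leq\frac{2t}{t^{3/2}-1}\leq t^{-1/3}<1.$$
Since $G$ is $1$-separated, $b=b'$ would force $a=a'$. Hence $\abs{b-b'}\geq1$, and we divide by it.

These two bounds have the following consequences for $t\in[t_0,\Lambda]$ and a closed interval $I\subseteq[0,1]$ of length $\abs I>0$.
\begin{enumerate}[label=(\Alph*)]
\item If $\abs I\geq t^{-1/4}$, then $\phi_t$ has a zero in the middle third of $I$.
\item $I$ contains a closed interval of length $\abs It^{-6}$ on which $\phi_t\geq\abs It^{-6}$.
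\end{enumerate}
For (A), apply the bound on $\phi_t$ at the midpoint of $I$. For (B), use the middle third of the longest of the at most $t^5$ pieces into which $R_t$ cuts $I$.

\emph{Step 2: one real number marks $k$ widely spaced scales.}
Call $t\in[t_0,\Lambda]$ a \emph{hit} of $u$ if $\phi_t(u)\leq t^{-500}$. By monotonicity in $t$, the supremum of a non-empty set of hits is a hit. Let $S(u)$ be the set of hits $h$ such that $(h,h^{40}]$ contains no hit. Any two elements $h<h'$ of $S(u)$ satisfy $h'>h^{40}$, so $S(u)$ is finite. We find $u$ with $\abs{S(u)}\geq k$.

Suppose that $t\geq t_0$, $t^{80}\leq\Lambda$ and $\abs I\geq t^{-1/4}$. By (A), there is a closed interval $J\subseteq I$ of length $t^{-500}$ such that $t$ is a hit of every point of $J$. Apply (B) to $J$ at the scale $t^{80}$. This gives a closed interval $I'\subseteq J$ of length $t^{-980}$ on which $\phi_{t^{80}}\geq t^{-980}$. For $u\in I'$ and $t'\in[t^2,t^{80}]$, we get
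$$\phi_{t'}(u)\geq t^{-980}>t^{-1000}\geq(t')^{-500}.$$
So $u$ has no hit in $[t^2,t^{80}]$, and its largest hit in $[t,t^2]$ belongs to $S(u)$. Since $\abs{I'}\geq(t^{4000})^{-1/4}$, we can repeat the argument with $I'$ and $t^{4000}$. Starting from $I=[0,1]$ and $t=t_0$, any point $u$ of the interval reached after $k$ rounds has $\abs{S(u)}\geq k$.

\emph{Step 3: a second real number writes $1,\ldots,k$ on these scales.}
Let $h_1<\cdots<h_k$ be the $k$ smallest elements of $S(u)$. We find $v\in[0,1]$ with
\begin{equation}\label{eq:code}
\abs{h_i^8\phi_{h_i}(v)-i}\leq1/t_0\qquad\text{for }i=1,\ldots,k.
\end{equation}
Suppose that $\abs I\geq h_i^{-1/4}$. By (A) and (B), the function $h_i^8\phi_{h_i}$ takes on $I$ both the value $0$ and a value at least $h_i\geq k$. So it takes the value $i$. As it is $h_i^8$-Lipschitz, the $i$-th inequality in \eqref{eq:code} holds on a closed subinterval of $I$ of length $h_i^{-9}$. For $i<k$, this length is at least $h_{i+1}^{-1/4}$. Starting from $I=[0,1]$, we obtain $v$ after $k$ rounds.

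\emph{Step 4: the definition of $\N^*$.}
Consider the sets
$$T:=\{h^8\phi_h(v):h\in S(u),\ h\leq w\}.$$
They are uniformly definable from $F$ and the real numbers $\Lambda,t_0,\xi,u,v,w$. Indeed, cardinalities and powers of two entered only in the choice of these numbers. Let $F$ range over $\mathcal F$, and let the six numbers range over all values with $2\leq t_0\leq\Lambda$ and $R_{t_0}\neq\emptyset$. We obtain a definable collection $\mathcal T$ of finite sets, which does not depend on $k$.

Let $X$ be the definable set of all $x\in\R$ with the following property: for every $\eta\in(0,1/2)$ there is a non-empty $T\in\mathcal T$ with $\abs{\min T-1}<\eta$ and $\abs{\max T-x}<\eta$, all of whose gaps have length in $(1-\eta,1+\eta)$. Taking $w=h_k$ and letting $t_0\to\infty$ in \eqref{eq:code} shows that $k\in X$. Conversely, let $T$ be a witness for $x\in X$ and $\eta$, and put $l:=\abs T$. Then $\abs{x-l}\leq(l+1)\eta$. This gives first $l\leq2x+1$ and then $\dist(x,\N^*)\leq(2x+2)\eta$. As $\eta$ is arbitrary, $X=\N^*$.
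\end{proof}

\subsection{Uniform bounds for definable collections}

\emph{From here to the end of Section \ref{sec:approx}, we assume that $\Z$ is not definable.}

\begin{lemma}\label{lem:line}
Let $\mathcal U$ be a definable collection of open subsets of a bounded interval, and let $0<\delta<1$. There is $C>0$ such that for all $U\in\mathcal U$ and $0<r\leq1$:
\begin{enumerate}[label=(\roman*)]
\item $U$ has at most $Cr^{-\delta}$ components of length at least $r$,
\item $\lambda(\{y\in U:\dist(y,\R\setminus U)\leq r\})\leq Cr^{1-\delta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal G$ be a definable collection of finite subsets of $[0,1]$. For $G\in\mathcal G$, let $R(G)$ be the finite set of quotients $(a-a')/(b-b')$ with $a,a',b,b'\in G$ and $b\neq b'$. By Theorem \ref{thm:integers}, there is $\eta\in(0,1)$ such that for every $G\in\mathcal G$ some $u\in[0,1]$ has $\dist(u,R(G))>\eta$. If $G$ is $r$-separated, then for this $u$ and any two distinct pairs $(a,b),(a',b')\in G^2$,
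$$\abs{(a-a')+u(b-b')}\geq\eta r.$$
Hence $(G+uG)/2$ is an $(\eta r/2)$-separated subset of $[0,1]$ with $\abs G^2$ elements.

The sets $(G+uG)/2$ with $G\in\mathcal G$ and $u\in[0,1]$ again form a definable collection of finite sets, so we can iterate. After $l$ steps we get $\abs G^{2^l}\leq C/r$ for every $r$-separated $G\in\mathcal G$, with $C$ depending on $\mathcal G$ and $l$. Choose $l$ with $2^{-l}\leq\delta$, and apply this, after rescaling, to the sets of left endpoints of the components of length at least $r$. This proves (i).

A component $I$ contributes $\min\{\abs I,2r\}$ to the measure in (ii). Grouping the components dyadically by length and using (i), we bound the total by $C\sum_{i\geq0}(2^{-i}r)^{1-\delta}$.
\end{proof}

\begin{lemma}\label{lem:porous}
Let $k\geq1$ and let $\mathcal E$ be a definable collection of nowhere dense subsets of $\R^k$. There is $\eta>0$ such that, for every $E\in\mathcal E$ and $r>0$, every closed cube of side $r$ contains a closed cube of side $\eta r$ disjoint from $E$.
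\end{lemma}

\begin{proof}
Taking closures, translating and rescaling are uniformly definable. So it suffices to consider the cube $[0,1]^k$ and closed sets $E\subseteq[0,1]^k$.

Let $k=1$, and let $F_r$ be the finite set of endpoints of the components of $(0,1)\setminus E$ of length at least $r$. Suppose that no closed subinterval of $[0,1]$ of length $\eta$ avoids $E$. Then all components have length at most $\eta$. Their union is dense, so for small $r$ every point of $[0,1]$ is within $2\eta$ of $F_r$. By Theorem \ref{thm:integers}, there is $\eta>0$ for which this happens for no $E\in\mathcal E$.

Let $k>1$. The nowhere dense fibres $E(x)$, with $E\in\mathcal E$ and $x\in\R^{k-1}$, form a definable collection. By the case $k=1$, there is $l\in\N^*$ such that each of them avoids one of the intervals $I_i:=[(i-1)/l,i/l]$, $1\leq i\leq l$. The sets $A_i:=\{x:E(x)\cap I_i\neq\emptyset\}$ are compact, so $\bigcup_i\partial A_i$ is nowhere dense. By induction, it avoids a closed cube $V\subseteq[0,1]^{k-1}$ whose side does not depend on $E$. Each $A_i$ then contains $V$ or is disjoint from it.

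For every non-degenerate interval $J$ with rational endpoints, the set $\{x:J\subseteq E(x)\}$ is closed and nowhere dense. By Baire's theorem, $E(x)$ is therefore nowhere dense for some $x\in V$. Thus $x\notin A_i$ for some $i$, and $V\times I_i$ avoids $E$.
\end{proof}

\begin{corollary}\label{cor:small}
Let $\mathcal E$ be as in Lemma \ref{lem:porous}.
\begin{enumerate}[label=(\roman*)]
\item Every member of $\mathcal E$ is a null set.
\item The union of an increasing sequence of members of $\mathcal E$ is nowhere dense.
\item If all $E\in\mathcal E$ are closed subsets of $Q_k$, then $\lambda(\{x:\dist(x,E)\leq r\})\leq Cr^{1/2}$ for all $E\in\mathcal E$ and $0<r\leq1$, with $C$ depending only on $\mathcal E$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) By Lemma \ref{lem:porous}, the closure of a member has no point of density.

(ii) Given a closed cube, choose subcubes of one fixed size that avoid the successive members. By compactness, infinitely many of them contain a common open cube, and this cube avoids the union.

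(iii) Put $E_0:=E$ and $E_i:=E_{i-1}+[-r,r]e_i$, where $e_i$ is the $i$-th unit vector. Then $E_k$ is the set in question. On every line parallel to $e_i$, apply Lemma \ref{lem:line}(ii) to the complement of $E_{i-1}$ in $(-2,2)$. Fubini's theorem gives $\lambda(E_i\setminus E_{i-1})\leq Cr^{1/2}$, and $\lambda(E_0)=0$ by (i).
\end{proof}

\section{Polynomial boxes}\label{sec:boxes}

An open definable set may now meet a line in infinitely many intervals. No single formula selects the $i$-th of these intervals for all $i$. We therefore treat all of them at once and run the induction on the dimension with maps that take finitely many values.

\begin{definition}
Let $U\subseteq\R^k$ be open. A \emph{finite-valued graph} over $U$ is a relatively closed set $Z\subseteq U\times[-1,1]$ all of whose fibres $Z(x)$ are finite. It \emph{splits} over $X\subseteq U$ if $Z\cap(X\times\R)$ is the union of the graphs of continuous functions $g_1<\cdots<g_l$ on $X$, where $l\geq0$. These functions are the \emph{branches} of $Z$ over $X$.
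\end{definition}

Suppose that $X$ is connected and that $Z$ splits near every point of $X$. Then $\abs{Z(x)}$ is constant on $X$, so $Z$ splits over $X$. Moreover, every continuous function on $X$ whose graph lies in $Z$ is a branch.

\subsection{Generic behaviour of finite-valued graphs}

\begin{lemma}\label{lem:generic}
Let $U\subseteq\R^k$ be open and definable, and let $Z\subseteq U\times[-1,1]$ be definable and relatively closed.
\begin{enumerate}[label=(\roman*)]
\item There is a dense open set $O\subseteq U$ such that $(x,y)\mapsto\min\{3,\dist(y,Z(x))\}$ is continuous on $O\times[-1,1]$.
\item If all fibres of $Z$ are finite, then $Z$ splits near every point of a dense open set $O'\subseteq U$.
\end{enumerate}
Both sets are uniformly definable from $U$ and $Z$.
\end{lemma}

\begin{proof}
The case $k=0$ is trivial, so let $k\geq1$. Let $D(x)\in C([-1,1])$ be the $1$-Lipschitz function $y\mapsto\min\{3,\dist(y,Z(x))\}$. For fixed $y$, the map $x\mapsto D(x)(y)$ is lower semi-continuous, and hence continuous at all points of a comeagre set. Using rational $y$ and the Lipschitz bound, we see that $D:U\to C([-1,1])$ is continuous at all points of a comeagre set. So the set of points at which $D$ has oscillation at least $\eta$, being closed in $U$, is nowhere dense. These sets form a definable collection as $\eta>0$ varies. By Corollary \ref{cor:small}(ii), their union is nowhere dense. Removing its closure from $U$ gives $O$.

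On $O$, the property $Z(x)=\emptyset$ is locally constant, and the non-empty fibres vary continuously in the Hausdorff metric. Hence the sets $\{x\in O:Z(x)\text{ is $\eta$-separated}\}$ are closed in $O$. If all fibres are finite, these sets cover $O$. By Baire's theorem, the union $O'$ of their interiors is dense. Let $x_0$ lie in the interior that belongs to $\eta$. For $x$ near $x_0$, every point of $Z(x_0)$ has exactly one point of $Z(x)$ within distance $\eta/3$. These points exhaust $Z(x)$ and depend continuously on $x$.
\end{proof}

\begin{lemma}\label{lem:sign}
Let $k,m\geq1$, and let $Z$ be a definable finite-valued graph over a definable open set $U\subseteq\R^k$. There is a dense open set $U'\subseteq U$, uniformly definable from $U$ and $Z$, such that
\begin{enumerate}[label=(\roman*)]
\item $Z$ splits near every point of $U'$,
\item every branch $g$ of $Z$ over an open segment $\{x\}\times I\subseteq U'$, where $x\in\R^{k-1}$, satisfies $g^{(m+1)}\geq0$ on $I$ or $g^{(m+1)}\leq0$ on $I$ in the sense of distributions.
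\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:generic}, we may assume that $Z$ splits near every point of $U$. Write $\Delta_hg(x):=g(x+he_k)-g(x)$. For a continuous function $g$ on an open cube, $h^{-m-1}\Delta_h^{m+1}g$ tends to $\partial_k^{m+1}g$ in the sense of distributions as $h\to0$. Together with mollification, this shows that $\partial_k^{m+1}g\geq0$ if and only if $\Delta_h^{m+1}g\geq0$ for all $h>0$, wherever it is defined. The second condition is first order, and it passes to restrictions to lines parallel to $e_k$.

Let $Z^+$ be the set of points of $Z$ near which $Z$ is the graph of a continuous function with $\partial_k^{m+1}g\geq0$. Define $Z^-$ in the same way with the opposite sign. Both sets are open in $Z$ and uniformly definable.

We claim that $Z^+\cup Z^-$ is dense in $Z$. Let $g$ be a branch over an open cube, and let $V$ be a closed subcube. The function $g$ is definable, since $g(x)$ is the $i$-th element of $Z(x)$ for one fixed $i$. For small $h>0$, the boundaries of the open sets $\{x\in\interior(V):\Delta_h^{m+1}g(x)>0\}$ form a definable collection of nowhere dense sets. By Lemma \ref{lem:porous}, there are open cubes $V_h\subseteq V$ of one fixed size such that $\Delta_h^{m+1}g>0$ on $V_h$ or $\Delta_h^{m+1}g\leq0$ on $V_h$. Along a suitable sequence $h\to0$, the same alternative holds and all $V_h$ contain a common open cube. Passing to the limit, we find that $\partial_k^{m+1}g$ has a sign on this cube. This proves the claim.

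It follows that $Z^+$ and $Z^-\setminus\cl(Z^+)$ are disjoint open subsets of $Z$ with dense union. Let $E\subseteq U$ be the projection of the rest of $Z$. Since $Z$ splits locally, $E$ is locally a finite union of closed nowhere dense sets. Put $U':=U\setminus E$. The graph of a branch over a segment in $U'$ is connected, so it lies in $Z^+$ or in $Z^-\setminus\cl(Z^+)$. Having a given sign is a local property of a distribution, and (ii) follows.
\end{proof}

\subsection{The covering theorem}

\begin{definition}
Let $\mathcal P_{d,M}$ denote the polynomials of degree at most $d$ whose coefficients have modulus at most $M$. A \emph{$(d,M)$-box} in $\R^k$ is a set
$$B=\{x\in\R^k:\abs{x_i-P_i(x_1,\ldots,x_{i-1})}\leq r_i\text{ for }i=1,\ldots,k\}$$
with $P_i\in\mathcal P_{d,M}$ and $r_i>0$. For $\tau>0$, let $B^\tau$ be the possibly empty set obtained by replacing every $r_i$ by $r_i-\tau$.
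\end{definition}

The interior of a box is a traceable set in the sense of \cite{KP}, with polynomial boundary functions. The map $x\mapsto(x_i-P_i(x_1,\ldots,x_{i-1}))_i$ is a measure preserving homeomorphism from $B$ onto $\prod_i[-r_i,r_i]$. So $B$ is connected. If $B\subseteq(-1,1)^k$, then all $r_i\leq1$ and
\begin{equation}\label{eq:shrink}
\lambda(B\setminus B^\tau)\leq k2^k\tau.
\end{equation}

\begin{theorem}\label{thm:boxes}
Suppose that $\Z$ is not definable. For $k\geq0$ and $\delta>0$ there is $d=d(k,\delta)\in\N^*$ with the following property. Consider a definable collection of tuples $(U,Z_1,\ldots,Z_q)$, $q\geq0$, where $U\subseteq(-1,1)^k$ is open and each $Z_j$ is a finite-valued graph over $U$. There is $C\geq1$ such that, for every tuple and every $0<\eps<1$, with $M:=C\eps^{-d}$, there are at most $C\eps^{-\delta}$ many $(d,M)$-boxes $B\subseteq U$ for which
\begin{enumerate}[label=(\roman*)]
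\item the part of $U$ not covered by the boxes has measure at most $\eps$,
\item every $Z_j$ splits over every box $B$, and each branch is within $\eps$ of a polynomial in $\mathcal P_{d,M}$ on $B$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use induction on $k$. For $k=0$, the set $U$ is empty or a single box, and all branches are constants in $[-1,1]$.

Let $k\geq1$ and fix an integer $m\geq\max\{2,8/\delta\}$. All constants below may depend on the collection, on $k$ and on $m$, but not on the tuple or on $\eps$. It suffices to treat $\eps\leq4^{-m}$ and to prove (i) and (ii) with errors $C\eps$, because $\eps$ can afterwards be divided by a constant. We write points of $\R^k$ as $(x,y)$ with $y\in\R$.

\emph{Step 1: tuples in dimension $k-1$.}
Replace $U$ by the intersection of the sets that Lemma \ref{lem:sign} gives for $Z_1,\ldots,Z_q$, and restrict the $Z_j$ to it. This removes a nowhere dense definable set, which is null by Corollary \ref{cor:small}(i). For $x\in(-1,1)^{k-1}$ and $y\in[-1,1]$, put
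$$\sigma(x,y):=\dist(y,[-1,1]\setminus U(x))\leq1.$$
By Lemma \ref{lem:generic}(i), $\sigma$ is continuous on $O\times[-1,1]$ for a uniformly definable dense open set $O\subseteq(-1,1)^{k-1}$. This set has full measure. For $0<r\leq1$, $0<\theta\leq1/4$, $1\leq j\leq q$ and $0\leq i\leq m$, define
\begin{align*}
Y&:=\{(x,a)\in O\times[-1,1]:\sigma(x,a)=r\},\\
Z_{j,i}&:=\{(x,z):(x,a+i\theta r/m,z)\in Z_j\text{ for some }a\text{ with }(x,a)\in Y\}.
\end{align*}
The fibre $Y(x)$ has at most two points in each component of $U(x)$ of length at least $2r$, and no other points. By Lemma \ref{lem:line}(i),
\begin{equation}\label{eq:branches}
\abs{Y(x)}\leq Cr^{-1/m}.
\end{equation}
As $\sigma$ is continuous, $Y$ is a finite-valued graph over $O$. So is $Z_{j,i}$. Its fibres are finite. If $(x_\nu,z_\nu)\in Z_{j,i}$ converge to $(x,z)$ with $x\in O$, then a subsequence of the witnesses $a_\nu$ converges to some $a\in Y(x)$. The point $(x,a+i\theta r/m)$ lies in $U$, and $Z_j$ is closed over $U$, so $(x,z)\in Z_{j,i}$.

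The tuples $(O,Y,(Z_{j,i})_{j,i})$ form one definable collection, with $r$ and $\theta$ among the parameters. The induction hypothesis therefore applies to them with a constant that does not depend on $r$ or $\theta$.

\emph{Step 2: the boxes.}
Put $\theta:=\eps^{1/m}$, and let $r$ run through the numbers $\eps^2(1+\theta/2)^\nu\leq1$ with $\nu=0,1,2,\ldots$. There are at most $C\theta^{-1}\log(1/\eps)\leq C\eps^{-2/m}$ such radii, and each satisfies $\theta r\geq\eps^3$. For each radius, apply the induction hypothesis with exponent $1/m$ and accuracy $\eps^4$. With $d':=d(k-1,1/m)$ and $M':=C\eps^{-4d'}$, it gives at most $C\eps^{-4/m}$ many $(d',M')$-boxes $D\subseteq O$.

For each such $D$ and each branch $a$ of $Y$ over $D$, choose $P\in\mathcal P_{d',M'}$ with $\abs{P-a}\leq\eps^4$ on $D$, and set
$$B:=\{(x,y):x\in D,\ \abs{y-P(x)}\leq\theta r\}.$$
By \eqref{eq:branches}, the total number of these boxes is at most
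$$C\eps^{-2/m}\eps^{-4/m}\eps^{-2/m}\leq C\eps^{-\delta}.$$
Since $\eps^4\leq\theta r/2$, we have for $x\in D$
\begin{equation}\label{eq:sandwich}
\abs{y-a(x)}\leq\theta r/2\quad\Longrightarrow\quad(x,y)\in B\quad\Longrightarrow\quad\abs{y-a(x)}\leq2\theta r.
\end{equation}
In particular, $B$ lies in the connected set $\widetilde B:=\{(x,y):x\in D,\ \abs{y-a(x)}<r\}$. This set is contained in $U$ because $\sigma(x,a(x))=r$.

\emph{Step 3: proof of (i).}
By Lemma \ref{lem:line}(ii) with exponent $1/2$ and Fubini's theorem, the points of $U$ with $\sigma<\eps^2$ have measure at most $C\eps$. The points $x\in(-1,1)^{k-1}$ that are left uncovered by the boxes $D$ for at least one radius have measure at most $C\eps^{-2/m}\eps^4\leq C\eps$.

Let $(x,y)\in U$ be affected by neither exception. Choose the radius with $r\leq\sigma(x,y)<(1+\theta/2)r$. Moving $y$ by $\sigma(x,y)-r$ towards a nearest point of $[-1,1]\setminus U(x)$, we reach a point of $Y(x)$ at distance less than $\theta r/2$ from $y$. This point lies on a branch of $Y$ over a box $D$ containing $x$. By \eqref{eq:sandwich}, $(x,y)$ is covered.

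\emph{Step 4: proof of (ii).}
Each $Z_j$ splits over $\widetilde B$, and hence over $B$. Let $g$ be a branch over $\widetilde B$. The function $g_i(x):=g(x,a(x)+i\theta r/m)$ is continuous on $D$, and its graph lies in $Z_{j,i}$. So it is a branch of $Z_{j,i}$ over $D$, and there is $G_i\in\mathcal P_{d',M'}$ with $\abs{G_i-g_i}\leq\eps^4$ on $D$.

For fixed $x\in D$, Lemma \ref{lem:sign}(ii) allows us to apply Lemma \ref{lem:interp} to $g(x,\cdot)$ on $(a(x)-r,a(x)+r)$. In view of \eqref{eq:sandwich}, this gives
$$\Bigl|g(x,y)-\sum_{i=0}^mg_i(x)\,\ell_i\Bigl(\frac{y-a(x)}{\theta r}\Bigr)\Bigr|\leq C\theta^m=C\eps\qquad\text{on }B.$$
The $\ell_i$ are bounded and Lipschitz on $[-2,2]$. So replacing $g_i$ by $G_i$ and $a$ by $P$ changes the sum by at most $C\eps^4/(\theta r)\leq C\eps$. Thus, on $B$, the branch $g$ is within $C\eps$ of the polynomial
$$\sum_{i=0}^mG_i(x)\,\ell_i\Bigl(\frac{y-P(x)}{\theta r}\Bigr).$$
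Its degree is at most $(m+1)d'$, and its coefficients are bounded by $C(M')^{m+1}\eps^{-3m}$. Hence $d:=4(m+1)d'+3m$ has the required property.
\end{proof}

\section{ReLU neural network approximation of definable sets}\label{sec:approx}

We first emulate a single polynomial and a single box.

\begin{lemma}\label{lem:boxnet}
For $d\in\N^*$ and $\vartheta>0$ there are $L,c,s>0$, depending only on $n,d,\vartheta$, with the following property. Let $M\geq1$ and $0<\tau<1/2$. For every $P\in\mathcal P_{d,M}$ in $n$ variables and every $(d,M)$-box $B\subseteq(-1,1)^n$, there are networks $\widetilde P$ and $\psi_B\geq0$ with
$$\abs{\widetilde P-P}\leq\tau/4\qquad\text{and}\qquad\chi_{B^\tau}\leq\psi_B\leq\chi_B\qquad\text{on }[-1,1]^n.$$
Both have depth at most $L$, size at most $c(M/\tau)^\vartheta$, and weights bounded by $(M/\tau)^s$.
\end{lemma}

\begin{proof}
Take the network of Lemma \ref{lem:mult} with $\eta:=\tau/(CM)$ for a large $C=C(n,d)$. Multiplying by one variable at a time, we approximate every monomial of degree at most $d$ within $d\eta\leq1$ on $[-1,1]^n$. A linear combination of these networks gives $\widetilde P$. If $P_i$ and $r_i$ define $B$, put
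$$\psi_B(x):=\rho\Bigl(1-\frac2\tau\sum_{i=1}^n\rho\bigl(\abs{x_i-\widetilde P_i(x)}-r_i+3\tau/4\bigr)\Bigr),$$
where $\abs t=\rho(t)+\rho(-t)$. On $B^\tau$ all summands vanish. On $[-1,1]^n\setminus B$ one of them exceeds $\tau/2$.
\end{proof}

Theorem \ref{thm:boxes} leaves a set of small measure uncovered. To reach every point away from the decision boundary, we use logarithmically many translates of the boxes.

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Let $H_\eps:=\{x\in H:\dist(x,\partial_QH)\geq\eps\}$. We construct $\Phi$ with $\Phi=1$ on $H_\eps$ and $\Phi=0$ on $Q_n\setminus H$. If $H_\eps$ is empty, take $\Phi=0$. Otherwise put
$$U:=\{x\in(-1,1)^n:\dist(x,Q_n\setminus H)>\eps/2\},\qquad V:=[-\eps/4,\eps/4]^n.$$
Every segment from $H$ to $Q_n\setminus H$ meets $\partial_QH$. So the points of $H_\eps$ have distance at least $\eps$ from $Q_n\setminus H$, and
\begin{equation}\label{eq:shift}
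H_\eps+V\subseteq U,\qquad((Q_n\setminus H)+V)\cap U=\emptyset.
\end{equation}
As $H$ and $\eps$ vary, the sets $U$ form a definable collection. Apply Theorem \ref{thm:boxes} with $q=0$, exponent $\delta/(3n)$ and accuracy $\beta:=\lambda(V)/4$. We obtain $(d,M)$-boxes $B_1,\ldots,B_K\subseteq U$, where $1\leq K\leq C\eps^{-\delta/3}$, $M\leq C\eps^{-nd}$, and $d$ depends only on $n$ and $\delta$.

Put $\tau:=\beta/(n2^{n+1}K)$. By \eqref{eq:shrink}, the set $A:=\bigcup_iB_i^{2\tau}$ covers $U$ up to measure $2\beta$. So for each $x\in H_\eps$, a uniformly random $v\in V$ satisfies $x+v\in A$ with probability at least $1/2$.

The functions $x_l-P_l(x_1,\ldots,x_{l-1})$ that define the boxes are $C_1M$-Lipschitz on $[-1,1]^n$, for some $C_1=C_1(n,d)\geq1$. Choose a $\tau/(C_1M)$-net $X\subseteq H_\eps$ of $H_\eps$ with $\abs X\leq(CM/\tau)^n$, and put $J:=\lfloor\log_2\abs X\rfloor+1\leq C\log(1/\eps)$. Since $\abs X2^{-J}<1$, a union bound yields $v_1,\ldots,v_J\in V$ such that every $x\in X$ has $x+v_j\in A$ for some $j$. By the Lipschitz bound, every $x\in H_\eps$ then has $x+v_j\in B_i^\tau$ for some $i$ and $j$. Define
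$$\Phi(x):=1-\rho\Bigl(1-\sum_{i=1}^K\sum_{j=1}^J\psi_{B_i}(x+v_j)\Bigr).$$
This network takes values in $[0,1]$ and equals $1$ on $H_\eps$. By \eqref{eq:shift}, it vanishes on $Q_n\setminus H$.

We have $M/\tau\leq C\eps^{-\alpha}$ with $\alpha:=nd+n+\delta/3$. Use Lemma \ref{lem:boxnet} with $\vartheta:=\delta/(3\alpha)$. Then the depth of $\Phi$ is bounded in terms of $n$ and $\delta$, and its size is at most $CJK\eps^{-\delta/3}\leq C\eps^{-\delta}$. Its weights are bounded by a constant times a power of $1/\eps$. Since $\eps<1/2$, the constant can be absorbed into the exponent.

Now suppose that all $\partial_QH$ have empty interior. They are then null sets, so every $H\in\mathcal H$ is measurable. Apply what we have proved with exponent $\delta/(2p)$ and with $r:=c_0\eps^{2p}$ in place of $\eps$. By Corollary \ref{cor:small}(iii),
$$\norm{\Phi-\chi_H}_{L^p(Q_n)}^p\leq Cr^{1/2}<\eps^p$$
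if the constant $c_0\in(0,1)$ is small enough.
\end{proof}

\subsection{Approximating generically continuous maps}

The boxes of Theorem \ref{thm:boxes} overlap. For maps, we let the network use the first box that contains its input.

\begin{proof}[Proof of Theorem \ref{thm:maps}]
For $f\in\mathcal F$, let $U$ be the largest open subset of $\interior(Q_n)$ on which $f$ is continuous, and let $Z$ be the graph of $f|_U$. The pairs $(U,Z)$ form a definable collection, and $Q_n\setminus U$ is null by Corollary \ref{cor:small}(i). Apply Theorem \ref{thm:boxes} with exponent $\delta/(2p)$ and accuracy $\beta:=(\eps/8)^p$. We obtain $(d,M)$-boxes $B_1,\ldots,B_K$ with $K\leq C\eps^{-\delta/2}$, and polynomials $G_j\in\mathcal P_{d,M}$ with $\abs{G_j-f}\leq\beta$ on $B_j$.

Put $\tau:=\beta/(n2^nK)$, and choose $\vartheta=\vartheta(n,\delta,p)$ so small that $(M/\tau)^\vartheta\leq C\eps^{-\delta/2}$. Let $\pi(t):=\rho(t)-\rho(t-1)$ be the projection onto $[0,1]$. With the networks of Lemma \ref{lem:boxnet}, define
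$$\Phi:=\pi\Bigl(\sum_{j=1}^K\rho\Bigl(\pi(\widetilde G_j)+\psi_{B_j}-1-\sum_{i<j}\psi_{B_i}\Bigr)\Bigr).$$
Consider a point that lies in some $B_j$ and in none of the sets $B_i\setminus B_i^\tau$. By \eqref{eq:shrink}, the other points of $Q_n$ have measure at most $2\beta$. At such a point, $\psi_{B_i}=\chi_{B_i}$ for all $i$. Hence only the first $j$ whose box contains the point contributes to the sum, and $\abs{\Phi-f}=\abs{\pi(\widetilde G_j)-f}\leq2\beta$. It follows that
$$\norm{\Phi-f}_{L^p(Q_n)}\leq2\beta+(2\beta)^{1/p}<\eps.$$
The size of $\Phi$ is at most $C(K^2+K\eps^{-\delta/2})\leq C\eps^{-\delta}$. Depth and weights are bounded as in the previous proof.
\end{proof}

\section{Convergence rates for statistical learning of definable sets}\label{sec:learn}

With high probability, the network of Theorem \ref{thm:approx} makes no error on the sample. The learning rate therefore follows from Occam's razor \cite{BEHW}, applied to a net of the hypothesis class.

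\begin{proof}[Proof of Theorem \ref{thm:learn}]
By enlarging $C$, we may assume that $\eps:=N^{-2/\gamma}<1/2$. Theorem \ref{thm:approx} with $\delta:=\gamma\kappa/6$ gives constants $L,c,s$ and a network
$$\Phi^*\in\mathcal{NN}(n,L,cN^{\kappa/3},N^s)$$
that agrees with $\chi_H$ at distance at least $\eps$ from $\partial_QH$. This class is contained in $\mathcal N_k$ for some $k\leq CN^{\kappa/3}$.

By \eqref{eq:margin}, with probability at least $1-C_0/N$ all sample points have distance at least $\eps$ from $\partial_QH$. On this event $\Phi^*$ reproduces all labels, so every minimal fit belongs to $\mathcal N_k$. The hinge loss $1-(2y-1)(2\hat y-1)$ equals $2\abs{y-\hat y}$ on $\{0,1\}\times[0,1]$. So on the same event, every minimizer of the empirical hinge loss reproduces all labels too. It remains to bound the error of all fitting members of $\mathcal N_k$.

Let $\mathcal G$ be the net of Lemma \ref{lem:entropy}. For $g\in\mathcal G$, put $D_g:=\{x\in Q_n:\abs{g(x)-\chi_H(x)}\geq3/8\}$, and let
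$$\eta:=\frac{\log\abs{\mathcal G}+\log N}{N}\leq CN^{\kappa-1}.$$
The probability that the sample avoids some $D_g$ with $\mu(D_g)>\eta$ is at most $\abs{\mathcal G}e^{-\eta N}=1/N$. Suppose that this does not happen. Let $\Phi\in\mathcal N_k$ fit the sample, and choose $g\in\mathcal G$ within $1/8$ of $\Phi$. Then the sample avoids $D_g$, so $\mu(D_g)\leq\eta$. Every misclassified point satisfies $\abs{\Phi-\chi_H}\geq1/2$ and hence lies in $D_g$.
\end{proof}

\subsection{The dichotomy}

\begin{proof}[Proof of Theorem \ref{thm:dichotomy}]
Assume (i). Then (ii) follows from Theorem \ref{thm:approx}. By Corollary \ref{cor:small}(iii), the uniform distribution satisfies \eqref{eq:margin} with $\gamma=1/2$, uniformly over any definable collection of closed sets. Fitting a sample is an open condition in the uniform norm, and each $\mathcal N_k$ is separable. So we can select a minimal fit measurably, by taking the first fitting element of a fixed dense sequence in $\mathcal N_k$. On samples that cannot be fitted, we output $0$. Thresholding at $1/2$ and applying Theorem \ref{thm:learn} gives (iv).

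Clearly (ii) implies (iii), and (iv) implies (v). Now suppose that $\Z$ is definable. Then every Borel set is definable \cite[(37.6)]{Kec}. We show that (v) and (iii) fail.

Let $H_1,H_2,\ldots$ enumerate the unions of closed cubes from regular subdivisions of $Q_n$. The set $\bigcup_i\{i\}\times H_i$ is closed, so $\mathcal H:=\{H_i:i\in\N^*\}$ is a definable collection. Take a subdivision into $K$ cubes, and include each cube in $H$ independently with probability $1/2$. A given cube contains no sample point with probability at least $1-N/K$. Its label is then independent of the sample, and every prediction has expected squared error at least $1/4$ in its interior. Letting $K\to\infty$ gives $\eps_N(\mathcal H)\geq1/4$ for every $N$. So (v) fails.

For (iii) we count linear pieces, as in \cite{Tel}. Let $W_j:=2^{j^2}$. For $j\geq2$, divide $[2^{-j},2^{1-j}]$ into $2^{W_j+1}$ equal blocks, and each block into four equal intervals. Let $E$ consist of $0$ and the closed first and third intervals of all blocks. Then $H:=E\times Q_{n-1}$ is closed, and hence definable.

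Let $\Phi$ have size at most $W_j$, and restrict it to a line parallel to $e_1$. At most $W_j$ hidden neurons have a non-zero incoming weight, and each of them at most doubles the number of intervals on which all neurons considered so far are affine. So $\Phi$ has at most $2^{W_j}$ affine pieces, and it is affine on at least half of the blocks in $[2^{-j},2^{1-j}]$. Let such a block have length $4w$. For $t$ inside its first interval, the second difference of $\Phi-\chi_E$ at the points $t,t+w,t+2w$ has modulus $2$. So the errors at these three points add up to at least $1$, and the $L^1$ error on the block is at least $w$. Summing over the blocks and integrating over the lines gives $\norm{\Phi-\chi_H}_{L^1(Q_n)}\geq2^{-j-3}$. Hence $W_H(2^{-j-3})>2^{j^2}$ for all $j\geq2$, and (iii) fails.
\end{proof}

\subsection{Arbitrary distributions}

The last proof combines the minimax theorem with sampling from the dual class, as in \cite{MY}.

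\begin{proof}[Proof of Proposition \ref{prop:free}]
There is $K=K(n,W)$ such that $\{\Phi\geq1/2\}$ is a Boolean combination of $K$ half-spaces for every network $\Phi$ of size at most $W$. The class $\mathcal C$ of these Boolean combinations has finite VC dimension, and hence finite dual VC dimension.

Suppose that the proposition fails, and let $X\subseteq Q_n$ be finite. By the minimax theorem, there is a finitely supported distribution on $\mathcal C$ that classifies each point of $X$ correctly with probability at least $1/2+\eta$. By the Vapnik--Chervonenkis theorem for the dual class, there are $T$ members of $\mathcal C$ whose majority vote is correct on all of $X$, where $T$ depends only on $n,K,\eta$. So $H$ agrees on $X$ with a Boolean combination of $KT$ half-spaces.

There are finitely many Boolean functions of $KT$ variables, and $\{0,1\}^{\R^n}$ is compact. Hence $H$ agrees on $Q_n$ with a Boolean combination of $KT$ sets from the closure of the half-spaces in the product topology. Each of these sets is convex and has convex complement. Unless it is empty or all of $\R^n$, the separation theorem shows that it is an open half-space together with a subset of the bounding hyperplane. That subset is again convex with convex complement in the hyperplane. By induction on the dimension, all these sets are semi-linear. So $H$ is semi-linear, a contradiction.
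\end{proof}

\subsection*{Future work}

Our estimator is defined by a minimization over networks, and we have not considered the cost of finding it or the effect of label noise. A second question concerns the role of multiplication, which is essential in Theorem \ref{thm:integers}. Expansions of the ordered additive group of the reals can define self-similar sets of fractional dimension without defining all compact sets \cite{HW}, and deep ReLU neural networks can exploit self-similarity \cite{DSD}. It would be interesting to know whether every such expansion either defines all compact sets or has only compact definable sets that are approximated faster than every polynomial rate.

\end{document}
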